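# A larger convergence ball for a bi-parametric iterative scheme, and its convergence at a class of singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the ball convergence theorem of Argyros and George for the bi-parametric scheme of Bahl, Cordero, Sharma and Torregrosa. When the derivative at the solution is invertible, fewer hypotheses give a strictly larger ball, and all parameter values are covered. For Lipschitz derivatives the error bound is cubic, and its leading constant 25/216 is best possible. We then allow the derivative to be singular. At regular singularities of any order we compute a factor ρ and prove linear convergence with that factor when 0 < |ρ| < 1. For the parameter α = 10/3, with one exceptional value of the other parameter, the unmodified scheme converges quadratically at simple folds with a nonzero cubic term. In finite dimension, both singular results apply to a proportion of the ball about the solution that tends to one as the ball shrinks.

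**Keywords**

Bi-parametric iterative scheme, Banach space, ball convergence, singular solution, simple fold.

**AMS Subject Classification**

65H10, 65J15, 49M15.

**Contents**

1. Introduction
2. Ball convergence
3. Convergence at singular solutions
4. Numerical examples

## 1. Introduction

Throughout, $X$ and $Y$ are nonzero real Banach spaces, $D\subseteq X$ is open and convex, and $B(x,t)$ is the open ball with center $x$ and radius $t$. We seek a solution $x_*$ of
$$G(x)=0,\tag{1.1}$$
where $G:D\to Y$ is continuously Fréchet differentiable. Bahl, Cordero, Sharma and Torregrosa [2] proposed the following extension of Jarratt's method [8]:
$$\begin{aligned}
y_n&=x_n-\tfrac23G'(x_n)^{-1}G(x_n),\\
z_n&=x_n-\big[I+\tfrac34M_n\big(I+6(4I-3\alpha M_n)^{-1}M_n\big)\big]G'(x_n)^{-1}G(x_n),\\
x_{n+1}&=z_n-(\beta G'(x_n)+\gamma G'(y_n))^{-1}(G'(x_n)+\delta G'(y_n))G'(x_n)^{-1}G(z_n).
\end{aligned}\tag{1.2}$$
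Here $M_n=I-G'(x_n)^{-1}G'(y_n)$, $\alpha\in\mathbb R$, $\gamma\ne-1$, $\beta=(2-3\gamma)/5$ and $\delta=(2\gamma-3)/5$.

Order six was obtained in [2] for smooth systems in Euclidean space. Argyros and George [1, Theorem 2.1] gave a convergence ball in Banach spaces under conditions on $G'$ alone. Related sixth-order methods have been analyzed under conditions involving the third derivative [3, 14].

The theorem of [1] has three limitations. Its auxiliary inequalities force $|\alpha-\frac43|<\frac1{18}$. Its contraction factor is never below $2/3$, so it proves only linear convergence. Finally, it requires $G'(x_*)$ to be invertible, which fails at turning and bifurcation points. For instance, the operator
$$G(x)(s)=e^{x(s)}-1-\int_0^1x(\theta)\,d\theta\tag{1.3}$$
on $C[0,1]$ vanishes at $x_*=0$, and $G'(0)$ annihilates the constants.

We address all three. Theorem 2.1 holds for every $\alpha$ and $\gamma\neq-1$. Its ball is strictly larger than that of [1] whenever the latter is available, and in the Lipschitz case its cubic error bound has the best possible leading constant. Theorem 3.2 gives the exact linear rate at regular singularities. Theorem 3.3 shows that for $\alpha=10/3$ and $\gamma\ne-1,-6$, the scheme converges quadratically at simple folds with a nonzero cubic term. This includes (1.3). At singular solutions, some starting directions must in general be excluded.

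Newton's method at singular solutions was studied by Decker and Kelley [5] and Griewank [7]; see also [4, 12]. From this theory we take the regularity condition, and the plan of proving convergence near the kernel and then showing that one step leads there from almost every direction. Faster convergence is known for iterations designed for singular problems [6, 9, 10, 11]. Doubling the Newton step at a double root goes back to Schröder [13], and nondegeneracy conditions on higher derivatives are used in [6, 10]. In Theorem 3.3, by contrast, the scheme itself supplies the factor two. It needs no information about the singularity and keeps its high order at nonsingular solutions.

Section 2 treats invertible $G'(x_*)$, Section 3 treats singular solutions, and Section 4 contains examples.

## 2. Ball convergence

We first rewrite one step of (1.2). Put
$$k=\frac{3\alpha}4,\qquad \kappa=\frac{\gamma}{\beta+\gamma}=\frac{5\gamma}{2(1+\gamma)}.$$
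At a point $x$, write
$$A=G'(x),\quad u=A^{-1}G(x),\quad y=x-\tfrac23u,\quad \Delta=A-G'(y),\quad M=A^{-1}\Delta,\quad K_p=A-p\Delta .$$
Since $\beta+\gamma=1+\delta$ and $\delta/(\beta+\gamma)=\kappa-\frac32$, the step is $x\mapsto T_G(x)$, where
$$z=x-H(M)u,\qquad T_G(x)=z-W(M)A^{-1}G(z),\tag{2.1}$$
$$H(M)=I+\tfrac34M+\tfrac98M^2(I-kM)^{-1},\qquad W(M)=I+\tfrac32M(I-\kappa M)^{-1}.$$
It is defined when $y,z\in D$ and $A,K_k,K_\kappa$ are invertible. It is also affine invariant: if $\tilde G(\xi)=\Lambda G(x_*+S\xi)$ with linear isomorphisms $\Lambda$ and $S$, then
$$T_G(x_*+S\xi)=x_*+S\,T_{\tilde G}(\xi).\tag{2.2}$$

Let $\lambda_0,\lambda:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and zero at $0$. Define the following functions of $t$:
$$a=\lambda_0(t),\qquad \omega=\int_0^1\lambda(\theta t)\,d\theta,\qquad \nu=\frac{\omega}{1-a},\qquad \varphi_1=\frac{1+2\nu}3,$$
$$c=\lambda_0(\varphi_1t),\qquad \ell=\min\{\lambda(\tfrac23(1+\nu)t),\,a+c\},$$
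$$\sigma=\int_0^{3/4}\lambda(|\theta-\tfrac13|t)\,d\theta+\int_{3/4}^1\lambda((1-\theta)t)\,d\theta,\qquad
j_p=\begin{cases}a+|p|\ell,&p<0,\\(1-p)a+pc,&0\le p\le1,\\c+(p-1)\ell,&p>1,\end{cases}$$
$$\varphi_2=\frac1{1-j_k}\Big[\sigma+\tfrac34\lambda(\tfrac23\nu t)+|k-\tfrac34|\ell\nu+\tfrac34|k-\tfrac32|\frac{\ell^2(1+\nu)}{1-a}\Big],$$
$$b=\int_0^1\lambda_0(\theta\varphi_2t)\,d\theta,\qquad
\varphi_3=\frac{\varphi_2}{1-j_\kappa}\Big[j_{3/2}+b+|\kappa-\tfrac32|\frac{\ell(a+b)}{1-a}\Big].$$
They are continuous and nondecreasing as long as the denominators are positive. All vanish at $t=0$, except that $\varphi_1(0)=\frac13$. Hence the radius
$$r=\sup\{t:\ a,\ j_k,\ j_\kappa,\ \varphi_1,\ \varphi_2,\ \varphi_3<1\text{ on }[0,t]\}\tag{2.3}$$
is positive for all values of the parameters.

We use the following conditions (H).

**(h1)** $G(x_*)=0$ and $G'(x_*)$ is invertible.

**(h2)** $\|G'(x_*)^{-1}(G'(x)-G'(x_*))\|\le\lambda_0(\|x-x_*\|)$ for $x\in D$.

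**(h3)** $\|G'(x_*)^{-1}(G'(x)-G'(x'))\|\le\lambda(\|x-x'\|)$ for $x,x'$ in $D_0=\{x\in D:\lambda_0(\|x-x_*\|)<1\}$.

**THEOREM 2.1.** *Assume (H), and let $\alpha\in\mathbb R$ and $\gamma\ne-1$. Let $r'\le r$ and $x_0\in B(x_*,r')\subseteq D$. Then (1.2) is well defined, remains in $B(x_*,r')$ and converges to $x_*$. With $t_n=\|x_n-x_*\|$,*
$$\|y_n-x_*\|\le\varphi_1(t_n)t_n,\qquad\|z_n-x_*\|\le\varphi_2(t_n)t_n,\qquad t_{n+1}\le\varphi_3(t_n)t_n.\tag{2.4}$$
*In particular, the convergence is superlinear. If $\int_0^1\lambda_0(\theta r_*)\,d\theta<1$, then (1.1) has no other solution in $D\cap\bar B(x_*,r_*)$.*

*Proof.* By (2.2) we may take $x_*=0$ and $G'(0)=I$. Let $\|x\|=t<r'$. By (h2) and the Banach lemma, $\|A^{-1}\|\le1/(1-a)$.

The Newton point $e=x-u$ satisfies $Ae=\int_0^1(G'(x)-G'(\theta x))x\,d\theta$. Hence $\|e\|\le\nu t$ and $\|u\|\le(1+\nu)t$. Since $y=\frac13x+\frac23e$,
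$$\|y\|\le\varphi_1t,\qquad\|y-\tfrac13x\|\le\tfrac23\nu t,\qquad\|G'(y)-I\|\le c,\qquad\|\Delta\|\le\ell .$$
The three expressions
$$K_p=A-p\Delta=(1-p)A+pG'(y)=G'(y)-(p-1)\Delta$$
give $\|K_p-I\|\le j_p$. Thus $K_p$ is invertible for $p=k,\kappa$, with $\|K_p^{-1}\|\le1/(1-j_p)$.

Next, consider the error of the two-point Radau quadrature rule,
$$U=\tfrac14G'(x)+\tfrac34G'(\tfrac13x)-\int_0^1G'(\theta x)\,d\theta .$$
Compare the integrand with $G'(x/3)$ on $[0,\frac34]$ and with $G'(x)$ on $[\frac34,1]$. This gives $\|U\|\le\sigma$.

Multiplying out, $K_kH(M)=K_k+\frac34\Delta+\frac34(\frac32-k)\Delta M$. Using $u=x-e$ and $Ae=Ax-G(x)$, we obtain
$$K_kz=Ux+\tfrac34\big(G'(y)-G'(\tfrac13x)\big)x+(\tfrac34-k)\Delta e+\tfrac34(k-\tfrac32)\Delta A^{-1}\Delta u.\tag{2.5}$$
Therefore $\|z\|\le\varphi_2t$.

Write $G(z)=Vz$ with $V=\int_0^1G'(\theta z)\,d\theta$, so that $\|V-I\|\le b$. From $K_\kappa W(M)=A+(\frac32-\kappa)\Delta$ and $K_\kappa=K_{3/2}+(\frac32-\kappa)\Delta$ we get
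$$K_\kappa T_G(x)=\big[K_{3/2}-V+(\tfrac32-\kappa)\Delta A^{-1}(A-V)\big]z.\tag{2.6}$$
Hence $\|T_G(x)\|\le\varphi_3t$. Induction now gives (2.4) and $t_n\le\varphi_3(t_0)^nt_0\to0$. The convergence is superlinear because $\varphi_3(0)=0$.

Finally, suppose $G(x)=0$ and $\|x\|\le r_*$. The operator $\int_0^1G'(\theta x)\,d\theta$ is invertible by (h2) and annihilates $x$, so $x=0$. □

The theorem of [1] also assumes a bound $\|G'(x_*)^{-1}G'(x)\|\le\mu(\|x-x_*\|)$, with $\mu$ increasing, and two inequalities for $\mu(0)$. We mark the radius and the functions of [1] with hats.

**PROPOSITION 2.2.** *Under the conditions of [1, Theorem 2.1], $\varphi_i\le\hat\varphi_i$ on $[0,\hat r)$ for $i=1,2,3$, and $r>\hat r$.*

*Proof.* Let $t<\hat r$, $q=1/(1-a)$ and $\hat c=\lambda_0(\hat\varphi_1t)$. We have $\mu\ge1$ and $1+|\delta|\ge|\beta+\gamma|$. The definitions in [1] and its inequalities (2.7)–(2.10) therefore give
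$$6|4-3\alpha|\le\hat p<1,\qquad \hat p_1=|1-\kappa|a+|\kappa|\hat c<1,\qquad \hat\varphi_1\ge\nu+\frac q3,$$
$$\hat\varphi_2\ge\hat\varphi_1+\tfrac34q^3(a+\hat c)^2,\qquad 1>\hat\varphi_3\ge\Big(1+\frac q{1-\hat p_1}\Big)\hat\varphi_2 .$$
It follows that
$$|k-1|<\tfrac1{24},\qquad q<\tfrac43,\qquad a<\tfrac14,\qquad \nu<\tfrac16,\qquad \hat p_1<\tfrac12,\qquad\hat\varphi_2<\tfrac12 .$$
Also $\varphi_1\le\hat\varphi_1$, so $c\le\hat c\le a$ and $\ell\le2a$. Consequently $j_\kappa\le\hat p_1$, $j_k\le\frac{13}{12}a$ and $1/(1-j_k)\le\frac{36}{35}q$.

Since $\lambda$ is nondecreasing, $\sigma\le\omega$ and $\lambda(\frac23\nu t)\le\lambda(t/9)\le\frac98\omega$. As $q\omega=\nu$,
$$\varphi_2\le\tfrac{36}{35}\Big[\tfrac{59}{32}\nu+\tfrac7{36}\nu+\tfrac34\cdot\tfrac{13}{24}\cdot\tfrac76q^2\ell^2\Big]\le3\nu+\tfrac34q^2\ell^2\le\hat\varphi_2 .$$
Next, $b\le a$, $j_{3/2}\le2a$ and $|\kappa-\frac32|\ell\le\hat p_1+2a<1$. The bracket in $\varphi_3$ is thus at most $3a+2aq<\frac{17}{12}$, whereas $1-\hat p_1+q>\frac32$. Hence $\varphi_3\le\frac{17}{18}\hat\varphi_3$.

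All six functions in (2.3) are therefore at most $\frac{17}{18}$ on the bounded interval $[0,\hat r)$. By continuity, $r>\hat r$. □

**THEOREM 2.3.** *Let $\lambda_0(t)=\lambda(t)=Lt$ with $L>0$, and fix $\alpha$ and $\gamma\neq-1$. As $t\to0$,*
$$t\varphi_3(t)=\tfrac{25}{216}L^2t^3+O(t^4).$$
*Conversely, there is a norm on $\mathbb R^3$ with the following property. For each small $t$, some $G$ satisfying (H) and some $x_0$ with $\|x_0-x_*\|=t$ give $\|x_1-x_*\|=\frac{25}{216}L^2t^3+O(t^4)$. Thus neither the exponent nor the leading constant can be improved in a bound valid for the whole class.*

*Proof.* By scaling, take $L=1$. Then $\sigma=\frac{25}{144}t$, $c=\frac13t+O(t^2)$ and $\ell=\frac23t+O(t^2)$. So $\varphi_2=\frac{25}{144}t+O(t^2)$, $b=O(t^2)$ and $j_{3/2}=\frac23t+O(t^2)$. This proves the first claim.

Give $\mathbb R^3$ the norm $\max\{|\xi_1|+|\xi_2|,|\xi_3|\}$. Let $g\in C^1(\mathbb R)$ satisfy $g(0)=g'(0)=0$, with $g''=-1$ on $(\frac13,\frac34)$ and $g''=1$ outside $[\frac13,\frac34]$. Let $f(s)=\frac13-|s-\frac13|$, and set
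$$\Phi(\xi)=\Big(0,\ g(\xi_1),\ \frac12\int_{\xi_1-\xi_2}^{\xi_1+\xi_2}f(s)\,ds\Big),\qquad G(\xi)=\xi+t^2\Phi(\xi/t).$$
The last two components of $\Phi'(\xi)h$ are
$$g'(\xi_1)h_1\quad\text{and}\quad\tfrac12\big[f(\xi_1+\xi_2)(h_1+h_2)-f(\xi_1-\xi_2)(h_1-h_2)\big].$$
So $\Phi'(0)=0$ and $\Phi'$ is $1$-Lipschitz. Hence (H) holds with $x_*=0$.

Take $x=te_1$. Then
$$Ux=t^2\Big[\int_0^{1/3}s\,g''(s)\,ds+\int_{1/3}^1(s-\tfrac34)g''(s)\,ds\Big]e_2=\tfrac{25}{144}t^2e_2,$$
and (2.5) gives $z=\frac{25}{144}t^2e_2+O(t^3)$. Since $y=x/3+O(t^2)$,
$$(K_{3/2}-I)e_2=\tfrac t2\big(3f(\tfrac13)-f(1)\big)e_3+O(t^2)=\tfrac23te_3+O(t^2).$$
By (2.6), $T_G(x)=\frac{25}{216}t^3e_3+O(t^4)$. □

## 3. Convergence at singular solutions

We now replace (H) by the following conditions (S).

**(s1)** $G(x_*)=0$, and $P=\Lambda G'(x_*)$ is a projection for some isomorphism $\Lambda:Y\to X$. Put $Q=I-P$ and $N=QX=\ker G'(x_*)$.

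**(s2)** There is a continuous homogeneous polynomial $h:X\to N$ of degree $m\ge2$ such that, for $x\in D$,
$$\|P\Lambda(G'(x)-G'(x_*))\|\le\lambda_0(\|x-x_*\|),$$
$$\|Q\Lambda G'(x)-h'(x-x_*)\|\le\|x-x_*\|^{m-1}\lambda_0(\|x-x_*\|).$$
Here $\lambda_0$ is as in Section 2, and $\int_0^1\lambda_0(t)\,dt/t<\infty$.

**(s3)** Some nonzero $v\in N$ is *regular*, meaning that $h'(v)$ maps $N$ bijectively onto $N$.

When $N=\{0\}$, (s1) and the two inequalities in (s2) reduce to (h1) and (h2). If $G'(x_*)$ is Fredholm of index zero and $G''$ is Lipschitz, then (s1) and (s2) hold near $x_*$ with $m=2$. Condition (s3) is the usual regularity condition for Newton's method [7, 12].

Define
$$\tau=1-\Big(1-\frac2{3m}\Big)^{m-1},\qquad\zeta=1-\frac{H(\tau)}m,\qquad\rho=\zeta-\frac{W(\tau)}m\zeta^m,\tag{3.1}$$
provided $k\tau\ne1$ and $\kappa\tau\ne1$. For $m=2$ we have $\tau=\frac13$ and
$$\zeta=\frac{10-3\alpha}{8(4-\alpha)},\qquad\rho=\zeta-\frac{9+4\gamma}{2(6+\gamma)}\zeta^2.\tag{3.2}$$

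By a *cone* we mean an open set $E\subseteq X\setminus\{0\}$ that is invariant under multiplication by nonzero scalars. A statement about (1.2) holds *along $E$* if each $\bar\xi\in E$ has an $\varepsilon>0$ such that the statement holds for all
$$x_0=x_*+t\xi,\qquad\|\xi-\bar\xi\|<\varepsilon,\quad0<|t|<\varepsilon .$$
A cone is *full* if it contains a point such that every line through that point has only finitely many points outside $E$.

A full cone is dense. If $\dim X<\infty$, its complement has measure zero, by polar coordinates. Dominated convergence then shows that the starting points above fill a proportion of $B(x_*,t)$ that tends to $1$ as $t\to0$.

**LEMMA 3.1.** *Let $\Psi:B(0,R+1)\to X$ be $C^1$, and let $R'$ bound $\|\Psi\|$, $\|\Psi'\|$ and the Lipschitz constant of $\Psi'$. Suppose that the step (2.1) for $\Psi$ is defined at $\xi$, that $\xi,y,z$ have norms at most $R$, and that $A^{-1},K_k^{-1},K_\kappa^{-1}$ have norms at most $R'$.*

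*There are $\varepsilon_0,C>0$, depending only on $R,R',\alpha,\gamma$, with the following property. If $\Phi$ is $C^1$ on the same ball and*
$$\varepsilon:=\|\xi'-\xi\|+\sup\big(\|\Phi-\Psi\|+\|\Phi'-\Psi'\|\big)\le\varepsilon_0,$$
*then the step for $\Phi$ is defined at $\xi'$. Corresponding vectors and operators in the two steps, including the inverses, differ by at most $C\varepsilon$.*

*Proof.* For $p,p'$ in the ball, both $\|\Phi(p')-\Psi(p)\|$ and $\|\Phi'(p')-\Psi'(p)\|$ are at most $\varepsilon+R'\|p'-p\|$. If $\|S^{-1}\|\le R'$ and $\|S'-S\|\le1/(2R')$, then $S'$ is invertible and $\|S'^{-1}-S^{-1}\|\le2R'^2\|S'-S\|$. Apply these two facts successively to $A$, $A^{-1}$, $u$, $y$, $\Delta$, $K_k^{-1}$, $K_\kappa^{-1}$, $z$ and the new point. All other operations are sums and products of bounded quantities. □

**THEOREM 3.2.** *Assume (S), $k\tau\ne1$ and $\kappa\tau\ne1$.*

*(a) Let $0<|\rho|<1$. There is a cone $E$, containing all regular vectors, along which (1.2) is well defined and $\rho^{-n}(x_n-x_*)$ converges to a nonzero vector of $N$. In particular, $x_n\to x_*$ and*
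$$\frac{\|x_{n+1}-x_*\|}{\|x_n-x_*\|}\to|\rho|.$$
*If $\dim N<\infty$, then $E$ is full.*

*(b) Let $|\rho|>1$. No sequence (1.2) with $x_n\neq x_*$ converges to $x_*$ in such a way that its directions tend, up to sign, to a regular unit vector.*

*(c) For $\alpha=2$ and $\gamma=\frac32$, the number $\rho$ is defined and lies in $(0,1)$ for every $m\ge2$.*

*Proof.* **Rescaling.** For $t\ne0$ put
$$G_t(\xi)=(t^{-1}P+t^{-m}Q)\Lambda G(x_*+t\xi),\qquad G_0(\xi)=P\xi+h(\xi),$$
and let $T_t$ and $T_0$ be the corresponding steps. By (2.2), $T_G(x_*+t\xi)=x_*+tT_t(\xi)$ and $T_0(t\xi)=tT_0(\xi)$. We have $G_t(0)=G_0(0)=0$, and (s2) gives
$$\|G_t'(\xi)-G_0'(\xi)\|\le(1+\|\xi\|^{m-1})\lambda_0(|t|\|\xi\|).$$

Call $\bar\xi$ *admissible* if $T_0(\bar\xi)$ is defined. By Lemma 3.1, all nearby points are then admissible, with uniform bounds. A second application of the lemma gives $\varepsilon,C,R>0$ such that $T_t$ is defined on $B(\bar\xi,\varepsilon)$ and
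$$\|T_t(\xi)-T_0(\xi')\|\le C\big(\|\xi-\xi'\|+\lambda_0(R|t|)\big)\tag{3.3}$$
for $\xi,\xi'\in B(\bar\xi,\varepsilon)$ and $0<|t|<\varepsilon$.

**The step for $G_0$.** Since $PG_0'\equiv P$, we have $PA^{-1}=P$ and $PM=0$. Hence $Pu=P\xi$ and $Pz=0$, so
$$T_0(\xi)\in N\quad\text{for every admissible }\xi.\tag{3.4}$$
Each of $A,K_k,K_\kappa$ has the form $P+S$ with $S:X\to N$. Such an operator is invertible exactly when $S|_N$ is, and then
$$(P+S)^{-1}=P+(S|_N)^{-1}(Q-SP).\tag{3.5}$$

Let $v$ be regular. Then $A=P+h'(v)$ is invertible and $Av=mh(v)$. So $u=v/m$ and $\Delta=\tau h'(v)$. Thus $M=\tau\Pi$, where $\Pi=I-A^{-1}P$ is a projection onto $N$. It follows that $v$ is admissible, that $z=\zeta v$, and that $A^{-1}G_0(z)=\zeta^mv/m$. Therefore
$$T_0(v)=\rho v.\tag{3.6}$$

Let $E$ be the set of admissible $\xi$ for which $T_0(\xi)$ is regular. By (3.4), continuity and homogeneity, $E$ is a cone.

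We claim that $E$ is full if it is nonempty and $\dim N<\infty$. Take a line $\bar\xi+s\xi'$ with $\bar\xi\in E$. By (3.5), all vectors in the step lie in the finite-dimensional space $N+\operatorname{span}\{P\bar\xi,P\xi'\}$ and depend rationally on $s$. Membership in $E$ means that four determinants on $N$ are nonzero: those for $A$, $K_k$, $K_\kappa$ and $h'(T_0(\xi))$. These are rational functions of $s$ that are defined and nonzero at $s=0$. This proves the claim.

**Proof of (a).** By (3.6), $E$ contains every regular $v$. Fix one, and take $\varepsilon$ in (3.3), with $\bar\xi=v$, so small that all points of $N\cap B(v,\varepsilon)$ are regular. Write
$$t_n=\rho^nt,\qquad x_n=x_*+t_n\xi_n,\qquad\epsilon_n=\lambda_0(R|t_n|).$$
Then $\xi_{n+1}=\rho^{-1}T_{t_n}(\xi_n)$.

Suppose that $\xi_n$ and $Q\xi_n$ lie in $B(v,\varepsilon)$. Apply (3.3) with $\xi=\xi_n$, first taking $\xi'=\xi_n$ and then $\xi'=Q\xi_n$. By (3.4) and (3.6),
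$$\|P\xi_{n+1}\|\le C_1\epsilon_n,\qquad\|\xi_{n+1}-\xi_n\|\le C_1(\|P\xi_n\|+\epsilon_n).$$
As long as the supposition holds, the sum of the increments $\|\xi_{n+1}-\xi_n\|$ is therefore at most $C_2(\|\xi_0-v\|+\sum_n\epsilon_n)$. Moreover,
$$\sum_{n\ge0}\epsilon_n\le\lambda_0(R|t|)+\frac1{\log(1/|\rho|)}\int_0^{R|t|}\frac{\lambda_0(s)}s\,ds\longrightarrow0\qquad(t\to0).$$
If $\|\xi_0-v\|$ and $|t|$ are small, induction shows that the supposition holds for all $n$. Then $\xi_n$ converges to a point close to $v$. The limit is nonzero, and it lies in $N$ because $P\xi_n\to0$.

Now let $\bar\xi\in E$ be arbitrary. By (3.3), $x_1=x_*+tT_t(\xi)$, where $T_t(\xi)$ is arbitrarily close to the regular vector $T_0(\bar\xi)$ when $\|\xi-\bar\xi\|$ and $|t|$ are small. The preceding argument applies from $x_1$.

**Proof of (b).** For such a sequence, use (3.3) and (3.6) with $t=\pm\|x_n-x_*\|$. They give $\|x_{n+1}-x_*\|/\|x_n-x_*\|\to|\rho|>1$, which contradicts convergence.

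**Proof of (c).** Here $k=\kappa=\frac32$. Put $J=1-\frac32\tau$. Then $J=\frac12$ for $m=2$ and $J=\frac{11}{27}$ for $m=3$. For every $m$,
$$1-\tau=\Big(1+\frac2{3m-2}\Big)^{1-m}>e^{-2/3}>\tfrac12,$$
so $J>\frac14$. Hence $mJ\ge1$ for all $m\ge2$. Since $H(\tau)=\frac12(1+1/J)$ and $W(\tau)=1/J$,
$$\zeta=1-\frac1{2m}-\frac1{2mJ}\in[\tfrac14,1),\qquad\rho=\zeta\Big(1-\frac{\zeta^{m-1}}{mJ}\Big)\in(0,1).\qquad\square$$

By (3.2), $\rho=0$ when $m=2$ and $\alpha=10/3$. This alone does not imply convergence, because the new iterate could land where $G'$ is singular. We show that the third substep prevents this, by reducing the component transverse to the kernel.

**THEOREM 3.3.** *Let $G$ be $C^3$ near a solution $x_*$. Suppose that $\ker G'(x_*)$ is spanned by a unit vector $v$, and that the range of $G'(x_*)$ is the kernel of a bounded linear functional $\psi$. Suppose also that*
$$\psi G''(x_*)v^2\ne0,\qquad\psi G'''(x_*)v^3\ne0 .$$
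*Let $\alpha=\frac{10}3$ and $\gamma\notin\{-1,-6\}$. Then, along a full cone, (1.2) is well defined, $x_n\to x_*$, and*
$$\lim_{n\to\infty}\frac{\|x_{n+1}-x_*\|}{\|x_n-x_*\|^2}=\frac7{24}\left|\frac{\psi G'''(x_*)v^3}{\psi G''(x_*)v^2}\right|.\tag{3.7}$$

*Proof.* **Coordinates.** Scale $\psi$ so that $\psi G''(x_*)v^2=2$, and let $Z=\{w:\psi G''(x_*)(v,w)=0\}$. Then
$$X=\mathbb Rv\oplus Z,\qquad Y=\mathbb R\cdot\tfrac12G''(x_*)v^2\oplus G'(x_*)Z .$$
By (2.2) we may assume that $x_*=0$, $X=Y=\mathbb R\times Z$, $v=(1,0)$ and $G=(f,g)$, where for $x=(s,w)$
$$f=s^2+f_2(w)+f_3(s,w)+o(\|x\|^3),\qquad g=w+g_2(s,w)+O(\|x\|^3).$$
Here $f_2,g_2,f_3$ are homogeneous polynomials of the indicated degrees, with
$$g_2(s,0)=0,\qquad f_3(s,0)=ds^3,\qquad d=\frac{\psi G'''(x_*)v^3}{3\,\psi G''(x_*)v^2}\ne0 .$$
Since $G$ is $C^3$, these expansions may be differentiated twice. Put $p=\frac74$ if $f_2\not\equiv0$, and $p=\frac54$ if $f_2\equiv0$. Define
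$$\Omega_\varepsilon=\{(s,w):0<|s|<\varepsilon,\ \|w\|\le|s|^p\}.$$

**Convergence in $\Omega_\varepsilon$.** We claim that, uniformly in $\Omega_\varepsilon$ as $s\to0$, the point $T_G(s,w)=(s_+,w_+)$ is defined and satisfies
$$s_+=-\tfrac78ds^2+o(s^2),\qquad w_+=O(|s|^{p+2}).\tag{3.8}$$
Put $\eta=|s|^p$ and introduce new variables $(a,b)\in\mathbb R\times Z$ by
$$F(a,b)=s^{-2}f(sa,\eta b),\qquad\Gamma(a,b)=\eta^{-1}g(sa,\eta b).$$
The starting point becomes $(1,b)$ with $\|b\|\le1$. In the $C^2$ norm on bounded sets,
$$F=a^2+sda^3+o(s),\qquad\Gamma=b+O(s).\tag{3.9}$$
Indeed, $f_2$, if present, contributes $O(\eta^2/s^2)=O(|s|^{3/2})$ to $F$, and the terms of $f_3$ involving $w$ contribute $O(\eta)$. In $\Gamma$, the term $g_2$ contributes $O(s)$ because $g_2(s,0)=0$, and the remainder contributes $O(|s|^{3-p})$.

For the limit map $\Psi_0(a,b)=(a^2,b)$, the step at $(1,b)$ has
$$A=\operatorname{diag}(2,I),\qquad u=(\tfrac12,b),\qquad M=\operatorname{diag}(\tfrac13,0).$$
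It is defined, since $k=\frac52$ and since $\gamma\ne-6$ means $\kappa\ne3$. As $H(\frac13)=2$, it gives $z=0$. By Lemma 3.1, the step for $(F,\Gamma)$ is defined, and
$$z=(z_a,z_b)=O(s),\qquad W(M)A^{-1}=\operatorname{diag}\big(\tfrac12W(\tfrac13),I\big)+O(s).$$
The map $(F,\Gamma)-\Psi_0$ vanishes at $0$ and has derivative $O(s)$. Hence $(F,\Gamma)(z)=(0,z_b)+O(s^2)$, and
$$T_{(F,\Gamma)}(1,b)=(z_a,0)+O(s^2).\tag{3.10}$$

To find $z_a$, consider $\Psi_s=(a^2+sda^3,\Gamma)$. It is within $O(s)$ of $\Psi_0$ in $C^2$, so it satisfies the hypotheses of Lemma 3.1 with uniform constants. By (3.9), replacing $(F,\Gamma)$ by $\Psi_s$ changes $z$ by $o(s)$.

The derivative of $\Psi_s$ is block lower triangular. The first coordinate of its step is therefore the step for the scalar function $a^2+sda^3$ at $a=1$. For that function, up to $O(s^2)$,
$$u=\frac12-\frac{sd}4,\qquad y=\frac23+\frac{sd}6,\qquad M=\frac13+\frac{sd}6 .$$
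Since $H'(\frac13)=\frac{33}2$,
$$z_a=1-\Big(2+\frac{11}4sd\Big)\Big(\frac12-\frac{sd}4\Big)+o(s)=-\frac78sd+o(s).$$
Undoing the scaling in (3.10) proves (3.8).

Because $d\ne0$ and $p+2>2p$, (3.8) shows that for small $\varepsilon$ the step maps $\Omega_\varepsilon$ into itself, with $|s_+|\le|s|/2$. Every sequence that enters $\Omega_\varepsilon$ thus converges to $0$. It satisfies (3.7), since $\|x_n\|/|s_n|\to1$.

It remains to find a full cone along which $x_1\in\Omega_\varepsilon$. Near $0$, conditions (S) hold with $m=2$, $G_0=(s^2+f_2(w),w)$ and $\lambda_0(t)=O(t)$. We may therefore use the first two parts of the proof of Theorem 3.2, which do not depend on the value of $\rho$.

**Entry when $f_2\not\equiv0$.** At $\xi=(1,w)$ put $\chi=(1-f_2(w))/2$. The step for $G_0$ has
$$u=(\chi,w),\qquad Mv=\tfrac23\chi v,\qquad Mu=\tfrac23(1-\chi)^2v .$$
Apart from finitely many values of $\chi$, it is defined and gives
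$$T_0(\xi)=\vartheta(\chi)\big[1-\tfrac12W(\tfrac23\chi)\vartheta(\chi)\big]v,\qquad\vartheta(\chi)=1-\chi-\frac{(1-\chi)^2(3-2\chi)}{6-10\chi}.$$
Neither rational factor vanishes identically: $\vartheta(0)=\frac12$, and the bracket equals $1$ at $\chi=\frac12$. Since $\chi$ takes infinitely many values, the cone $E=\{\xi\text{ admissible}:T_0(\xi)\ne0\}$ is nonempty. Every nonzero multiple of $v$ is regular, so this is the cone considered in the proof of Theorem 3.2, and it is full.

Along $E$, (3.3) and (3.4) show that $|s_1|$ is comparable to $|t|$ and that $w_1=O(t^2)$. Hence $x_1\in\Omega_\varepsilon$ for small $t$.

**Entry when $f_2\equiv0$.** Let $x_0=t(1,w)$ with $w$ in a bounded set. Now
$$G_t=\Psi_0+t(f_3,g_2)+o(t)$$
in $C^1$ on bounded sets. By Lemma 3.1, dropping the remainder changes $z$ by $o(t)$. At $t=0$, the three inverted operators do not depend on $w$. Expanding their inverses to first order in $t$ therefore gives $z_a=t\pi(w)+o(t)$, where $\pi$ is a continuous polynomial. The argument for (3.10) applies unchanged and gives
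$$s_1=t^2\pi(w)+o(t^2),\qquad w_1=O(t^3).$$
By (3.8), $\pi(0)=-\frac78d\ne0$. Thus $E=\{(s,w):s\ne0,\ \pi(w/s)\ne0\}$ is a full cone. Along it, $s_1\neq0$ and $w_1=O(|s_1|^{3/2})$. Since $p=\frac54$, again $x_1\in\Omega_\varepsilon$ for small $t$. □

**REMARK 3.4.**

(a) A full cone cannot in general be replaced by a punctured ball; see Example 4.3. In Theorem 3.2(a) it can be, by compactness, if $X=N$ is finite dimensional and every nonzero vector is regular. This covers multiple roots of smooth scalar equations.

(b) The radius (2.3) is explicit, but we do not claim that it is optimal. The neighborhoods in Theorems 3.2 and 3.3 are not explicit. We do not treat $|\rho|=1$, or $\rho=0$ outside the setting of Theorem 3.3.

## 4. Numerical examples

For $\lambda_0(t)=\lambda(t)=Lt$, the functions in (2.3) depend only on $Lt$. Substitution gives the following rounded values.

| $(\alpha,\gamma)$ | $Lt$ | $j_k$ | $j_\kappa$ | $\varphi_1$ | $\varphi_2$ | $\varphi_3$ |
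|---|---|---|---|---|---|---|
| $(4/3,\,1)$ | 0.478 | 0.305 | 0.421 | 0.639 | 0.679 | 0.988 |
| $(2,\,3/2)$ | 0.469 | 0.520 | 0.520 | 0.628 | 0.696 | 0.990 |
| $(10/3,\,3/2)$ | 0.340 | 0.599 | 0.314 | 0.505 | 0.867 | 0.584 |

In each row, $Lr$ exceeds the listed value of $Lt$.

The first two examples come from [1] and use $\alpha=\frac43$ and $\gamma=1$. The radii printed there were computed with $\beta=\delta=1$, whereas (1.2) prescribes $\beta=\delta=-\frac15$. We quote them as printed.

**EXAMPLE 4.1.** On the unit ball of $\mathbb R^3$ with the maximum norm, let
$$G(\xi)=\Big(e^{\xi_1}-1,\ \frac{e-1}2\xi_2^2+\xi_2,\ \xi_3\Big).$$
Conditions (H) hold at $x_*=0$ with $L=e^{1/(e-1)}$. Theorem 2.1 gives $r>0.267$. The radius in [1] is about $0.0215$.

**EXAMPLE 4.2.** On the unit ball of $C[0,1]$, let
$$G(x)(s)=x(s)-5\int_0^1s\theta\,x(\theta)^3\,d\theta .$$
Conditions (H) hold at $x_*=0$ with $L=15$, so $r>0.0318$. The radius in [1] is about $0.0140$.

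**EXAMPLE 4.3.** For the operator (1.3), condition (h1) fails. Conditions (S) hold near $0$ with
$$\Lambda=I,\qquad Qx=\int_0^1x,\qquad h(x)=\frac12\int_0^1x^2,\qquad v=1 .$$
By Theorem 3.2 and (3.2), the scheme converges along a full cone with ratio $2979/14336\approx0.208$ for $(\alpha,\gamma)=(\frac43,1)$, and with ratio $3/16$ for $(\alpha,\gamma)=(2,\frac32)$.

With $\psi x=\int_0^1x$, we have $\psi G''(0)v^2=\psi G'''(0)v^3=1$. For $(\alpha,\gamma)=(\frac{10}3,\frac32)$, Theorem 3.3 therefore gives
$$\frac{\|x_{n+1}\|}{\|x_n\|^2}\to\frac7{24}$$
along a full cone.

No punctured ball consists entirely of valid starting points. For $x(s)=-\log(1+\epsilon(2s-1))$ with $\epsilon\neq0$ arbitrarily small, $G'(x)$ annihilates $e^{-x}$, so the first substep is undefined.
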